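\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pr}{\textnormal{pr}}

\title{On Proving the Validity of Batch Means Confidence Regions in Stochastic Gradient Descent via Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhu and Dong that a fixed number of batch means yields an asymptotically valid confidence region in stochastic gradient descent. It rests on one mean-square bound and two telescoping sums, and needs no matrix products, concentration inequalities or functional limit theorems. The original proof uses a quadratic bound on the linearization error of the gradient, which its stated assumptions omit. We obtain the full conclusion from a weaker bound, and show by an example that the theorem is false if the bound is dropped.
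\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) estimates the minimizer $x^*\in\R^d$ of a loss function $H(x)=E[h(x,\zeta)]$ from noisy gradients. Under regularity conditions, the average of its iterates is asymptotically Gaussian \cite{PJ}. The limiting covariance matrix is unknown, so statistical inference must either estimate it \cite{Chen,GB} or cancel it \cite{SZ,ZD,Lee}. Zhu and Dong \cite{ZD} cancel it by cutting a single run into $m>d$ batches and normalizing the overall average by the sample covariance of the batch means. Their main theorem says that the resulting statistic has a limit law which does not depend on the problem.

Their proof goes through a functional central limit theorem (FCLT). It writes the iterates in terms of products of matrices, and then controls an error term uniformly in time, although that term is not a martingale. Later process-level analyses start from the same representation \cite{Lee,LLZ}.

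The contribution of this paper is a proof that needs neither step. The statistic looks at the partial sums of the iterates at only $m+1$ times, so nothing has to be uniform in time. Nor does the recursion have to be solved: after division by the step size, it telescopes. We measure all errors in $L^1$, so that one bound on the second moment of the iterates controls all of them. The only limit theorems we quote are L\'evy's continuity theorem, Slutsky's lemma and the continuous mapping theorem. The individual devices are classical, and the closest earlier arguments are those of Bach and Moulines \cite{BM} and Godichon-Baggioni \cite{GB}; see Section~\ref{sec:compare}.

The proof also shows how smooth $H$ has to be. The statement in \cite{ZD} leaves out a smoothness condition that is used in its proof, and read literally it is false. We state a weaker condition than the one used there, and show that its order is sharp.

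\section{Batch means method}\label{sec:main}

We keep the setting of \cite{ZD}. From a fixed starting point $X_0$, the iterates are
\begin{equation}\label{eq:rec}
X_t=X_{t-1}-\gamma_t\,\mathcal G(X_{t-1},\zeta_t)=X_{t-1}-\gamma_t\big(\nabla H(X_{t-1})+\xi_t\big),
\end{equation}
where $\mathcal G$ is the stochastic gradient, $\xi_t$ is its error, and $\gamma_t=at^{-r}$ with $a>0$ and $1/2<r<1$. Write $\Delta_t=X_t-x^*$ and $\F_t=\sigma(\zeta_1,\dots,\zeta_t)$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\Rightarrow$ for convergence in distribution.

Fix an integer $m>d$ and positive weights $w=(w_1,\dots,w_m)$ with sum $1$. For a run of length $T$, put $b_i=\lceil Tw_i\rceil$, $\tau_i=b_1+\dots+b_i$ and $c_i=w_1+\dots+w_i$, with $\tau_0=c_0=0$. The rounding is immaterial, as we only use $\tau_i/T\to c_i$. Define
\[
\Xi_i=\frac1{b_i}\sum_{t=\tau_{i-1}+1}^{\tau_i}X_t,\qquad
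\bar X_T=\frac1T\sum_{t=1}^TX_t,\qquad
S_m(T)=\frac1{m-1}\sum_{i=1}^m(\Xi_i-\bar X_T)(\Xi_i-\bar X_T)^\top .
\]
The statistic and the confidence region are
\[
\Gamma_T(x)=\frac{m(m-d)}{d(m-1)}(\bar X_T-x)^\top S_m(T)^{-1}(\bar X_T-x),\qquad
R_T=\{x:\Gamma_T(x)\le\alpha_m(\delta,w)\},
\]
with $\alpha_m(\delta,w)$ specified below. We write $\Gamma_T=\Gamma_T(x^*)$, and set $\Gamma_T(x)=\infty$ when $S_m(T)$ is singular.

\begin{assumption}\label{a1}
$H$ is continuously differentiable, and there are $C,L>0$ such that for all $x,y$,
\[
H(y)\ge H(x)+\nabla H(x)^\top(y-x)+\tfrac C2\|y-x\|^2,\qquad
\|\nabla H(x)-\nabla H(y)\|\le L\|x-y\|.
\]
The Hessian $A=\nabla^2H(x^*)$ exists.
\end{assumption}

\begin{assumption}\label{a2}
There are a positive definite matrix $U$ and constants $M,S_1,S_2$ such that, almost surely for all $t\ge1$, we have $E[\xi_t\mid\F_{t-1}]=0$, $\|\xi_t\|\le M$ and
\[
\big\|E[\xi_t\xi_t^\top\mid\F_{t-1}]-U\big\|\le S_1\|\Delta_{t-1}\|+S_2\|\Delta_{t-1}\|^2.
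\]
\end{assumption}

\begin{assumption}\label{a3}
The linearization error $\rho(\Delta)=\nabla H(x^*+\Delta)-A\Delta$ satisfies $\|\rho(\Delta)\|=o(\|\Delta\|^{1/r})$ as $\Delta\to0$.
\end{assumption}

\begin{remark}
Assumptions~\ref{a1} and~\ref{a2} are those of \cite{ZD}, with a sign misprint in the definition of strong convexity corrected. The proof of Theorem~2 in \cite{ZD} also uses $\|\rho(\Delta)\|\le(C/2)\|\Delta\|^2$, in the estimate of the term $J^{(1)}$. That inequality is attributed there to Assumption~\ref{a1}, but does not follow from it. Since $1/r<2$, any bound $\|\rho(\Delta)\|=O(\|\Delta\|^2)$ implies Assumption~\ref{a3} for every $r\in(1/2,1)$. So we cover every case to which the original proof applies.
\end{remark}

For a standard $d$-dimensional Brownian motion $B$, let
\[
D_i=\frac{B(c_i)-B(c_{i-1})}{w_i},\qquad
g_m(B,w)=\frac1{m-1}\sum_{i=1}^m\big(D_i-B(1)\big)\big(D_i-B(1)\big)^\top .
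\]
The following is Theorem~1 of \cite{ZD}, with its smoothness requirement made explicit. The proof is in the Appendix.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{a1}--\ref{a3}, for every $m>d$ and all positive weights $w$,
\[
\Gamma_T\Rightarrow\Gamma:=\frac{m(m-d)}{d(m-1)}\,Z^\top g_m(B,w)^{-1}Z\quad\text{as }T\to\infty,
\]
where $Z$ is a standard Gaussian vector in $\R^d$ independent of $g_m(B,w)$. If $0<\delta<1$ and $\alpha_m(\delta,w)$ is the $(1-\delta)$-quantile of $\Gamma$, then $\pr(x^*\in R_T)\to1-\delta$.
\end{theorem}

\section{Sharpness of the smoothness condition}\label{sec:sharp}

The exponent $1/r$ comes from a balance of scales. The iterate $X_t$ fluctuates at a distance of order $t^{-r/2}$ from $x^*$. A linearization error of order $\|\Delta\|^p$ with constant sign therefore shifts the batch means by order $T^{-rp/2}$, while their random error has order $T^{-1/2}$.

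To make this precise, fix any $a>0$ and $r\in(1/2,1)$, and let $1<p\le1/r$ and $\kappa>0$. In dimension $d=1$, take
\begin{equation}\label{eq:example}
H'(x)=x+\rho(x),\qquad \rho(x)=\int_0^{|x|}\min\{\kappa ps^{p-1},\,1/2\}\,ds,\qquad h(x,\zeta)=H(x)+\zeta x,
\end{equation}
with $\mathcal G=\partial_xh$ and with the $\zeta_t$ independent and uniform on $\{-1,1\}$. Then $H$ is twice continuously differentiable, $1/2\le H''\le3/2$, $x^*=0$, $A=U=1$ and $\xi_t=\zeta_t$. Thus Assumptions~\ref{a1} and~\ref{a2} hold, and $\rho(x)=\kappa|x|^p$ near $0$.

\begin{proposition}\label{pr:sharp}
In example \eqref{eq:example}, let $m=2$, $w=(1/2,1/2)$ and $\delta=1/2$. There is a constant $K$, not depending on $\kappa$, such that as $T\to\infty$ through the even integers,
\[
\pr(x^*\in R_T)\le K\kappa^{-2}\,T^{rp-1}+o(1).
\]
\end{proposition}

For $p<1/r$, the coverage of this nominal $50\%$ region tends to zero. Hence neither conclusion of Theorem~\ref{th:main} follows from Assumptions~\ref{a1} and~\ref{a2} alone. Taking $p=1/r$ and $\kappa$ large shows that the $o$ in Assumption~\ref{a3} cannot be replaced by $O$.

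\section{Comparison to other proofs}\label{sec:compare}

The proof in \cite{ZD} imports from \cite{PJ} an expansion in the products $\prod_k(I-\gamma_kA)$ and an almost sure estimate of $\sum_t\|\Delta_t\|^2$. It sharpens the bounds on the coefficients of this expansion, and proves a vector Azuma--Hoeffding inequality to control the error uniformly in time. It then uses a martingale law of large numbers, a martingale FCLT, a rank computation for an $m\times m$ matrix, and the theorem of Mu\~noz and Glynn \cite{MG} on standardized time series. We use none of these. We retain the cancellation itself and the Gaussian argument for the independence of $B(1)$ and $g_m(B,w)$.

Lee, Liao, Seo and Shin \cite{Lee} prove an FCLT for unbounded noise. They replace the exponential inequality by high moments, but keep the matrix products and the coefficient bound of \cite{ZD}. The quantitative FCLT of Li, Liang and Zhang \cite{LLZ} is also built on matrix products. Joint normality of finitely many segment averages, which is the kind of statement we need, already appears in the work of Su and Zhu \cite{SZ}. One could shorten the argument of \cite{ZD} by quoting such a result or the linear expansion of \cite{PJ}, but the main work would then lie in the quoted result. Here it is all done, in Lemmas~\ref{lm:mse} and~\ref{lm:tel} and Theorem~\ref{th:fdd}.

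The mean-square bound of Lemma~\ref{lm:mse} is standard, and the identity behind Lemma~\ref{lm:tel} is summation by parts. Bach and Moulines \cite{BM} combine the two to bound the $L^2$ error of the average, using fourth moments of the iterates. Godichon-Baggioni \cite[equation (20)]{GB}, who refers to Delyon and Juditsky for the identity, uses it to prove a central limit theorem for the average in a Hilbert space. That proof takes almost sure convergence rates from an earlier paper and then verifies the hypotheses of a martingale limit theorem. Working in $L^1$ removes the need for fourth moments and almost sure rates, and leads directly to Assumption~\ref{a3}. It also reduces the classical characteristic function proof of the martingale central limit theorem (see \cite{Brown}) to a few lines. Our substitute for the rank computation is the usual general position argument for sample covariance matrices (see \cite{Dykstra}).

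H\"older conditions on $\rho$ tied to the step size go back to \cite{PJ}. It is also known that averaging can lose its optimal rate when the Hessian is not Lipschitz \cite[Theorem~2]{ROOT}. Proposition~\ref{pr:sharp} exhibits this effect for the self-normalized statistic, up to and including the critical exponent.

\section{Concluding remarks}

With a fixed number of batches, the validity of the batch means method follows from the bound $E\|\Delta_t\|^2=O(\gamma_t)$ by elementary steps. The condition $r<1$ makes the telescoped recursion negligible on the scale $\sqrt T$, and the condition $r>1/2$ does the same for a quadratic linearization error. We do not reprove the FCLT of \cite{ZD}. It remains useful for statistics that depend on the whole path, such as that of \cite{Lee}, but Theorem~\ref{th:main} does not need it.

\appendix
\section{Appendix}

We prove Theorem~\ref{th:main} in two steps. We first find the joint limit of finitely many partial sums of the iterates, and then check that $g_m(B,w)$ can be inverted. Proposition~\ref{pr:sharp} is proved last and plays no part in this argument.

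Adding the strong convexity inequalities for $(x,x^*)$ and $(x^*,x)$, and using $\nabla H(x^*)=0$, gives
\begin{equation}\label{eq:drift}
\Delta^\top\nabla H(x^*+\Delta)\ge C\|\Delta\|^2\qquad\text{for all }\Delta\in\R^d.
\end{equation}
Letting $\Delta\to0$ along a ray shows that $v^\top Av\ge C\|v\|^2$ for all $v$, so $A$ is invertible.

\begin{lemma}\label{lm:mse}
Under Assumptions~\ref{a1} and~\ref{a2}, $E\|\Delta_t\|^2=O(t^{-r})$.
\end{lemma}

\begin{proof}
Square \eqref{eq:rec} and take expectations. The terms linear in $\xi_t$ vanish, so \eqref{eq:drift} gives
\[
E\|\Delta_t\|^2\le(1-2C\gamma_t+L^2\gamma_t^2)\,E\|\Delta_{t-1}\|^2+M^2\gamma_t^2 .
\]
In particular $v_t=E\|\Delta_t\|^2/\gamma_t$ is finite. Since $r<1$, we have $\gamma_{t-1}/\gamma_t=1+O(1/t)=1+o(\gamma_t)$. Hence, for all large $t$,
\[
v_t\le(1-C\gamma_t)v_{t-1}+M^2\gamma_t\le\max\{v_{t-1},\,M^2/C\},
\]
and $v_t$ is bounded.
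\end{proof}

The next lemma replaces sums of iterates by sums of noise terms.

\begin{lemma}\label{lm:tel}
Under Assumptions~\ref{a1} and~\ref{a2},
\begin{equation}\label{eq:tel}
E\Big\|\sum_{t=1}^n\big(\nabla H(X_t)+\xi_{t+1}\big)\Big\|=O(n^{r/2})=o(\sqrt n).
\end{equation}
If Assumption~\ref{a3} also holds, then $E\big\|\sum_{t=1}^n(A\Delta_t+\xi_{t+1})\big\|=o(\sqrt n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec},
\[
\nabla H(X_t)+\xi_{t+1}=\frac{\Delta_t-\Delta_{t+1}}{\gamma_{t+1}}
=\Big(\frac{\Delta_t}{\gamma_t}-\frac{\Delta_{t+1}}{\gamma_{t+1}}\Big)+\Big(\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big)\Delta_t .
\]
Lemma~\ref{lm:mse} gives $E\|\Delta_t\|=O(t^{-r/2})$. So the first term on the right telescopes to a vector of expected norm $O(n^{r/2})$. The second has expected norm $O(t^{r-1}t^{-r/2})$, which also sums to $O(n^{r/2})$. This proves \eqref{eq:tel}.

For the last assertion it suffices to show that $E\|\rho(\Delta_t)\|=o(t^{-1/2})$. Let $\epsilon>0$. Using Assumption~\ref{a3} near $0$ and $\|\rho(\Delta)\|\le(L+\|A\|)\|\Delta\|$ elsewhere, we find $K_\epsilon$ such that $\|\rho(\Delta)\|\le\epsilon\|\Delta\|^{1/r}+K_\epsilon\|\Delta\|^2$ for all $\Delta$. By Jensen's inequality and Lemma~\ref{lm:mse},
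\[
E\|\rho(\Delta_t)\|\le\epsilon\big(E\|\Delta_t\|^2\big)^{1/(2r)}+K_\epsilon E\|\Delta_t\|^2=\epsilon\,O(t^{-1/2})+K_\epsilon\,O(t^{-r}),
\]
with implied constants free of $\epsilon$. As $r>1/2$ and $\epsilon$ is arbitrary, the claim follows.
\end{proof}

A second telescoping sum gives the Gaussian limit. Let $G=-A^{-1}U^{1/2}$, an invertible matrix.

\begin{theorem}\label{th:fdd}
Let $n_1,\dots,n_k$ be deterministic integers depending on $T$, with $n_j/T\to s_j\in(0,\infty)$. Under Assumptions~\ref{a1}--\ref{a3},
\[
\Big(T^{-1/2}\sum_{t=1}^{n_j}\Delta_t\Big)_{j\le k}\Rightarrow\big(GB(s_j)\big)_{j\le k}\quad\text{as }T\to\infty.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:tel} and Slutsky's lemma, it suffices to show that the vectors $T^{-1/2}\sum_{t=1}^{n_j}\xi_{t+1}$ converge jointly in distribution to the vectors $U^{1/2}B(s_j)$. Fix $u_1,\dots,u_k\in\R^d$, and put
\[
N=\max_jn_j=O(T),\qquad \theta_t=T^{-1/2}\sum_{j:\,n_j\ge t}u_j,\qquad q_t=\theta_t^\top U\theta_t .
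\]
Then
\[
\sum_{t=1}^Nq_t=\sum_{j,l}\frac{\min(n_j,n_l)}{T}\,u_j^\top Uu_l\to\sigma^2:=\operatorname{Var}\Big(\sum_ju_j^\top U^{1/2}B(s_j)\Big).
\]
By L\'evy's continuity theorem, we need $E\exp(\mathrm i\sum_{t=1}^N\theta_t^\top\xi_{t+1})\to e^{-\sigma^2/2}$. Equivalently, we need $E\Phi_N\to1$, where
\[
\Phi_n=\exp\Big(\sum_{t=1}^n\big(\mathrm i\,\theta_t^\top\xi_{t+1}+q_t/2\big)\Big),\qquad\Phi_0=1 .
\]
Since $\|\theta_t\|=O(T^{-1/2})$, Taylor's formula and Assumption~\ref{a2} give
\[
E\big[e^{\mathrm i\theta_t^\top\xi_{t+1}+q_t/2}\mid\F_t\big]=1+O\big(T^{-1}(\|\Delta_t\|+\|\Delta_t\|^2)+T^{-3/2}\big),
\]
with a deterministic constant that does not depend on $t$ or $T$. The variable $\Phi_{t-1}$ is $\F_t$-measurable, and its modulus is at most $\exp(\sum_{s=1}^Nq_s/2)=O(1)$. Multiply the last display by $\Phi_{t-1}$, take expectations and apply Lemma~\ref{lm:mse}. This yields
\[
|E\Phi_N-1|\le\sum_{t=1}^N|E\Phi_t-E\Phi_{t-1}|=\sum_{t=1}^NO\big(T^{-1}t^{-r/2}+T^{-3/2}\big)\to0 .\qedhere
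\]
\end{proof}

The second step concerns only the Gaussian limit.

\begin{lemma}\label{lm:g}
For $m>d$, the matrix $g_m(B,w)$ is independent of $B(1)$ and almost surely positive definite.
\end{lemma}

\begin{proof}
The vectors $D_i-B(1)$ and $B(1)$ are jointly Gaussian, and $\operatorname{Cov}(D_i-B(1),B(1))=I-I=0$. This gives the independence.

If $v^\top g_m(B,w)v=0$ for some $v\ne0$, then $v^\top D_i=v^\top B(1)$ for all $i$, so $D_1,\dots,D_{d+1}$ lie in one affine hyperplane. This has probability zero. Indeed, for $2\le i\le d+1$, the vector $D_i$ has a density and is independent of its predecessors, so it almost surely avoids their affine hull, which has dimension less than $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $Z=B(1)$ and $g=g_m(B,w)$. Apply Theorem~\ref{th:fdd} at the times $\tau_1,\dots,\tau_m,T$ and take differences. Jointly, $\sqrt T(\Xi_i-x^*)\Rightarrow GD_i$ for $i\le m$ and $\sqrt T(\bar X_T-x^*)\Rightarrow GZ$. Hence
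\[
\big(\sqrt T(\bar X_T-x^*),\;TS_m(T)\big)\Rightarrow\big(GZ,\;GgG^\top\big).
\]
The map $(y,S)\mapsto y^\top S^{-1}y$ is continuous wherever $S$ is invertible. By Lemma~\ref{lm:g}, $GgG^\top$ is almost surely invertible, and $Z$ is independent of $g$. Since $(GZ)^\top(GgG^\top)^{-1}GZ=Z^\top g^{-1}Z$, the continuous mapping theorem gives $\Gamma_T\Rightarrow\Gamma$.

Given $g$, the vector $Z$ has a density, and each level set of $z\mapsto z^\top g^{-1}z$ has Lebesgue measure zero. So $\Gamma$ has no atoms, and
\[
\pr(x^*\in R_T)=\pr\big(\Gamma_T\le\alpha_m(\delta,w)\big)\to\pr\big(\Gamma\le\alpha_m(\delta,w)\big)=1-\delta.\qedhere
\]
\end{proof}

It remains to justify the example of Section~\ref{sec:sharp}.

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Here $\Gamma=(D_1+D_2)^2/(D_1-D_2)^2$ is a ratio of independent, identically distributed squared Gaussians, so $\alpha_2(1/2,w)=1$. For even $T$ we have $\Gamma_T=(\Xi_1+\Xi_2)^2/(\Xi_1-\Xi_2)^2$, which exceeds $1$ when both batch means are negative. Thus
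\begin{equation}\label{eq:signs}
\pr(x^*\in R_T)\le\pr(\Xi_1\ge0)+\pr(\Xi_2\ge0).
\end{equation}

We first show that the iterates cannot stay too close to $0$. Let $J_1$ and $J_2$ be the sets of integers in $(T/4,T/2]$ and $(T/2,T]$. Then $J_i$ lies in batch $i$ and $|J_i|\ge T/4$. Put $\varepsilon=\sqrt{\gamma_T}$ and $u_t=X_t/\varepsilon$. For $t\in J_i$, let $s_t=\gamma_{t+1}/\varepsilon\in[\varepsilon/2,4\varepsilon]$ and $y_t=u_t-s_tH'(X_t)$. Since $u_{t+1}=y_t-s_t\zeta_{t+1}$,
\[
\cos u_{t+1}=\cos y_t\cos s_t+\eta_{t+1},\qquad \eta_{t+1}=\zeta_{t+1}\sin y_t\sin s_t ,
\]
and the $\eta_{t+1}$ are martingale differences bounded by $4\varepsilon$. We have $|y_t-u_t|\le6\varepsilon^2|u_t|$ and $\cos u_t\ge1-|u_t|$. For large $T$ we also have $\varepsilon^2/16\le1-\cos s_t\le8\varepsilon^2$. Therefore
\begin{align*}
\cos u_{t+1}-\cos u_t-\eta_{t+1}&=(\cos y_t-\cos u_t)\cos s_t-(1-\cos s_t)\cos u_t\\
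&\le\varepsilon^2\big(14|u_t|-1/16\big).
\end{align*}
Summed over $J_i$, the left side has $L^2$ norm at most $2+4\varepsilon\sqrt T$. This is $o(\varepsilon^2T)$, because $\varepsilon^2T=aT^{1-r}\to\infty$. As $14\cdot16<250$, the average of $|X_t|$ over $J_i$ is at least $\varepsilon/250$ with probability tending to one.

The function $\rho$ is even, convex, and nonnegative and increasing on $[0,\infty)$. On the event just described, Jensen's inequality gives, for large $T$,
\[
\sum_{t\in\text{batch }i}\rho(X_t)\ge\frac T4\,\rho\Big(\frac{\varepsilon}{250}\Big)=c\kappa T^{1-rp/2}=:\beta_T,\qquad c=\frac14\Big(\frac{\sqrt a}{250}\Big)^p .
\]
Note that $\beta_T\ge c\kappa\sqrt T$. By \eqref{eq:tel}, which does not use Assumption~\ref{a3},
\[
\frac T2\,\Xi_i=-\sum_{t\in\text{batch }i}\rho(X_t)-\sum_{t\in\text{batch }i}\zeta_{t+1}+o_P(\sqrt T).
\]
Chebyshev's inequality now yields
\[
\pr(\Xi_i\ge0)\le\pr\Big(\Big|\sum_{t\in\text{batch }i}\zeta_{t+1}\Big|\ge\frac{\beta_T}2\Big)+o(1)\le\frac{2T}{\beta_T^2}+o(1).
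\]
Together with \eqref{eq:signs}, this proves the proposition with $K=4/c^2$.
\end{proof}

\end{document}
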